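# Exact learning rates of continuous Linear Parameter-Varying systems under Markov scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast continuous-time Linear Parameter-Varying (LPV) systems of arbitrary order and bounded $\lambda$-weighted $H_2$ norm can be learned when their $n_p$ scheduling variables switch at random. For $\lambda\ge n_p$, the known PAC bounds give the rate $N^{-1/2}$, independently of the integration interval. For every $\lambda>n_p$ we prove matching lower and upper bounds of order $N^{-\alpha}$ on the minimax squared prediction error. The exponent solves an explicit equation, obtained from the exact solution of the Ising model, and it takes every value in $(1/2,2/3)$. Uniform convergence fails for $\lambda<n_p$, but learning remains possible exactly down to a smaller threshold, which is an elliptic integral.

## 1 Introduction

This paper is about the limits of learning LPV systems, that is, linear ODEs whose coefficients depend on a scheduling signal. Motivated by neural ODEs, Rácz, Petreczky and Daróczy [1] proved that the generalization gap of such systems is $O(N^{-1/2})$, with a constant free of the state dimension and the integration time. They assume a stability condition and a bound on the $H_2$ norm with weight $e^{\lambda t}$, where $\lambda\ge n_p$. They leave open how the scheduling signal affects learning.

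Their bound holds for arbitrarily irregular scheduling. One may hope that a signal which switches only occasionally permits both a faster rate and a smaller $\lambda$. We determine how much can be gained in the basic model of such signals: each scheduling variable takes the values $\pm1$ and changes sign at the times of a Poisson process.

The main contribution is Theorem 4.2. If all switching rates equal one, it says that for $\lambda>n_p$ and long integration intervals the optimal excess risk is of exact order

$$N^{-1/(1+q)},\qquad\text{where}\quad \frac{2}{q\sin(\pi/(2q))}=1+\frac{\lambda}{n_p},\quad q>\tfrac12 .$$

Moreover, learning uniformly in the integration time is possible if and only if $\lambda>(4/\pi-1)n_p$. Theorem 5.1 shows that the uniform bound of [1] cannot be extended to any $\lambda<n_p$, however slow the switching is.

## 2 Related results

The closest results are the upper bounds of [1] and its continuation [2]. We use their hypothesis class and their representation of the output as an inner product. Related Hilbert spaces of Volterra series appear in [3, 4]. For a single discrete-time trajectory, [5] gives oracle inequalities of order $\ln N/\sqrt N$. Identification of randomly switched discrete-time systems is studied in [6, 7]. Distribution-dependent minimax rates $N^{-1+o(1)}$ are given in [8] for signature features of fractional Brownian motion on a fixed interval. Here the interval is unbounded, and the exponent results from the competition between forgetting and switching.

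Deriving regression rates from the eigenvalues of a kernel is standard [9, 10], and our least squares argument follows [11]. The new step is to find these eigenvalues. We observe that the kernel of [1] at a fixed lag is a continuum limit of the transfer matrix of the two-dimensional Ising model. That matrix was diagonalized by Onsager and Kaufman [12, 13], see also [14]. In physics the limit is known as the quantum transfer matrix [15] of the transverse-field Ising chain. Up to sign and shift, our threshold is the ground state energy of that chain [16]. To combine different lags we use a renewal count, as in Mandelbrot's derivation of Zipf's law.

## 3 Problem statement

We consider systems $\Sigma$ with scalar input and output,

$$\dot x=A(p)x+B(p)u,\qquad x(0)=0,\qquad y_\Sigma=C(p)x,\tag{1}$$

where $A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$, and likewise for $B$ and $C$. For $a,b\in\{0,\dots,n_p\}$, $k\ge0$, $I\in\{1,\dots,n_p\}^k$ and $0<\tau_1<\dots<\tau_k<s$, put

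$$w_{a,b,I}(s,\tau)=e^{\lambda s/2}\,C_ae^{A_0\tau_1}A_{i_1}e^{A_0(\tau_2-\tau_1)}\cdots A_{i_k}e^{A_0(s-\tau_k)}B_b .$$

The weighted $H_2$ norm of [1, 2] is defined by $\|\Sigma\|_{\lambda,H_2}^2=\sum_{a,b,k,I}\|w_{a,b,I}\|_{L_2}^2$.

For $\lambda>0$, let $\mathfrak L_\lambda$ consist of all systems, of any order, such that $\|\Sigma\|_{\lambda,H_2}\le1$ and, for some $Q\succ0$,

$$A_0^TQ+QA_0+\sum_{i=1}^{n_p}A_i^TQA_i+\sum_{i=0}^{n_p}C_i^TC_i\prec-\lambda Q.\tag{2}$$

This is the stability assumption of [1], with the sign used in its appendix and in [2]. We do not require $\lambda\ge n_p$.

**Assumption 3.1 (Scheduling).** The coordinates $p_i$ are independent stationary telegraph processes: $p_i$ takes the values $\pm1$ and changes sign at rate $\nu_i>0$.

**Assumption 3.2 (Input).** The input $u$ is stationary, piecewise continuous and independent of $p$, with $|u|\le1$ and $\mathbb Eu(0)^2>0$. Its total variation on $[0,1]$ has a finite second moment.

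Examples are $u\equiv1$, a telegraph process, and a sinusoid with uniformly random phase.

**Assumption 3.3 (Noise).** The label is $y=y_{\Sigma}(u,p)(T)+\xi$ for an unknown $\Sigma\in\mathfrak L_\lambda$. The noise $\xi$ is independent of $(u,p)$, is centered and has finite variance. It has a density whose square root lies in $H^1(\mathbb R)$.

This allows Gaussian noise as well as bounded noise. Write $f_\Sigma(u,p)=y_\Sigma(u,p)(T)$, and let $\|\cdot\|_r$ be the $L_r$ norm under the law of $(u,p)$. The minimax excess risk for the square loss is

$$\mathcal R_\lambda(N,T)=\inf_{\hat f}\sup_{\Sigma\in\mathfrak L_\lambda}\mathbb E\|\hat f-f_\Sigma\|_2^2,$$

where $\hat f$ ranges over all estimators based on $N$ independent samples.

From now on, signals are indexed by lag: $p(s)$ and $u(s)$ denote the values at time $T-s$. The assumptions are invariant under this reversal. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\lambda$ and on the laws of $p,u,\xi$. They never depend on $N$, $T$ or the order of a system.

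Define

$$\mathcal F_s=\bigoplus_{k\ge0}L_2\big(\{0<\tau_1<\dots<\tau_k<s\};(\mathbb R^{n_p})^{\otimes k}\big),\qquad E_s(p)=\big(p(\tau_1)\otimes\cdots\otimes p(\tau_k)\big)_{k\ge0}\in\mathcal F_s .$$

Then

$$\langle E_s(p),E_s(p')\rangle=\exp\int_0^sp(t)\cdot p'(t)\,dt.\tag{3}$$

Splitting the times at $m$ identifies $\mathcal F_{m+t}$ with $\mathcal F_m\otimes\mathcal F_t$, and $E_{m+t}(p)$ with $E_m(p)\otimes E_t(p(m+\cdot))$.

Let $\mathcal H$ be the Hilbert space of square integrable maps $s\mapsto w(s)\in\mathbb R^{n_p+1}\otimes\mathbb R^{n_p+1}\otimes\mathcal F_s$ on $[0,\infty)$. The kernels $w_{a,b,I}$ form a vector $w_\Sigma\in\mathcal H$ of norm $\|\Sigma\|_{\lambda,H_2}$. With $\bar p=(1,p)$, the Volterra expansion of (1) reads

$$f_\Sigma=\langle w_\Sigma,\varphi_T\rangle,\qquad \varphi_T(u,p)(s)=1_{s<T}\,e^{-\lambda s/2}u(s)\,\bar p(0)\otimes\bar p(s)\otimes E_s(p).\tag{4}$$

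By (3),

$$\|\varphi_T\|^2=(n_p+1)^2\int_0^Te^{(n_p-\lambda)s}u(s)^2ds.\tag{5}$$

Lower bounds need a converse of (4).

**Lemma 3.4.** *The set $\{w_\Sigma:\Sigma\in\mathfrak L_\lambda\}$ is dense in the unit ball of $\mathcal H$.*

The proof is in Appendix A. For fixed $T$, (5) shows that approximation in $\mathcal H$ gives uniform approximation of the outputs.

## 4 Minimax risk of LPVs

For $x\in\mathbb R$, define $z_i(x)\in(0,1]$ by

$$z_i+z_i^{-1}=\frac{1+\nu_i^2+x^2}{\nu_i}.$$

Set

$$\lambda_c=\sum_{i=1}^{n_p}\Big(\frac1\pi\int_0^\pi\sqrt{1+\nu_i^2-2\nu_i\cos k}\,dk-\nu_i\Big),\qquad \lambda_0=\sum_{i=1}^{n_p}\Big(\sqrt{1+4\nu_i^2}-2\nu_i\Big),$$

$$\Lambda(q)=\lambda_c+\frac1{\pi q}\sum_{i=1}^{n_p}\int_{\mathbb R}\ln\big(1+z_i(x)^q\big)\,dx .$$

**Lemma 4.1.** *We have $0<\lambda_0<\lambda_c<n_p$. The function $\Lambda$ is a decreasing bijection from $(1/2,\infty)$ onto $(\lambda_c,\infty)$, and $\Lambda(1)=n_p$. If every $\nu_i=1$, then*

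$$\lambda_c=\Big(\frac4\pi-1\Big)n_p,\qquad \Lambda(q)=\Big(\frac2{q\sin(\pi/(2q))}-1\Big)n_p .$$

The proof is in Appendix B. For $\lambda>\lambda_c$ put

$$q=\Lambda^{-1}(\lambda),\qquad\alpha=\frac1{1+q},\qquad\theta=\frac{\lambda-\lambda_c}{n_p-\lambda_c},\qquad\theta'=\frac{2(\lambda-\lambda_c)}{\lambda-\lambda_0}.$$

**Theorem 4.2.** *Under Assumptions 3.1–3.3 there is a constant $K$ such that the following hold for $N\ge K$ and $T\ge K\ln N$.*

1. *If $\lambda>n_p$, then $\mathcal R_\lambda(N,T)\asymp N^{-\alpha}$.*
2. *If $\lambda_c<\lambda\le n_p$, then*
$$N^{-\min(\alpha,\theta')}\lesssim\mathcal R_\lambda(N,T)\lesssim N^{-\min(\alpha,\theta)}\ln^3N .$$
*In particular, the optimal exponent is $\alpha$ whenever $\lambda\ge(n_p+\lambda_c)/2$.*
3. *If $0<\lambda\le\lambda_c$, then $\mathcal R_\lambda(N,T)\gtrsim1$.*

*The upper bounds hold for all $T>0$.*

As $\lambda$ increases from $n_p$ to infinity, $\alpha$ increases from $1/2$ to $2/3$. Thus the exponent $1/2$ implied by [1] is optimal at $\lambda=n_p$ for all switching rates, and it can be improved for every larger $\lambda$. No value of $\lambda$ gives $2/3$. For unit switching rates, $\lambda=(3\sqrt2-1)n_p$ gives $N^{-3/5}$ and $\lambda=17n_p/3$ gives $N^{-5/8}$.

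Near $\lambda_c$ the behavior is different. Dominated convergence gives $\lambda-\lambda_c=o(1/q)$, so $\theta'<\alpha$ there. The optimal exponent then lies between two constant multiples of $\lambda-\lambda_c$.

### Proof of Theorem 4.2

For a positive compact operator $G$, let $n(G,\varepsilon)$ count its eigenvalues that are at least $\varepsilon$. We need these counts for

$$\Gamma_T=\mathbb E[\varphi_T\varphi_T^*],\qquad G_s=\mathbb E[E_s(p)E_s(p)^*].$$

Such a second moment operator has the same nonzero eigenvalues as the integral operator of the corresponding inner product kernel. The periodic version

$$G_s^\circ=\mathbb E[E_s(p)E_s(p)^*\mid p(0)=p(s)]$$

can be diagonalized exactly.

**Lemma 4.3.** *Let $n_p=1$ and $z(F)=\prod_{x\in F}z_1(x)$. Let $\mathcal A_+$ consist of the finite subsets of $\frac\pi s(\mathbb Z+\frac12)$ of even size. Let $\mathcal A_-$ consist of the finite subsets of $\frac\pi s\mathbb Z$ of odd size if $\nu_1>1$, and of even size otherwise. The nonzero eigenvalues of $G_s^\circ$, with multiplicity, are*

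$$\frac{e^s\pm e^{-s}}2\cdot\frac{z(F)}{\sum_{F'\in\mathcal A_\pm}z(F')},\qquad F\in\mathcal A_\pm .$$

The proof is in Appendix C. Next we count eigenvalues over all integer lags $m$.

**Lemma 4.4.** *We have $\|G_m\|\asymp e^{\lambda_cm}$. If $\lambda>\lambda_c$, then for all $\varepsilon>0$,*

$$\sum_{m\ge0}n(e^{-\lambda m}G_m,\varepsilon)\lesssim\varepsilon^{-q}.$$

*For small $\varepsilon$ and a suitable constant $K$, the terms with $m\le K\ln(1/\varepsilon)$ already have sum $\gtrsim\varepsilon^{-q}$.*

The proof is in Appendix D. The input enters through the last unit interval of lags. Let $L=\mathbb E[\chi\chi^*]$, where

$$\chi(t)=e^{-\lambda t/2}u(t)\,\bar p(t)\otimes E_t(p),\qquad0\le t<1.$$

**Lemma 4.5.** *For every $r>1/2$, $\operatorname{tr}L^r<\infty$.*

The proof is in Appendix E. For the lower bounds we make different lags orthogonal.

**Lemma 4.6.** *Let $\lambda>0$. There are isometries $W_m:\mathcal F_m\to\mathcal H$ with orthogonal ranges such that, for $m+2\le T$,*

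$$f_{m,v}:=\langle W_mv,\varphi_T\rangle=e^{-\lambda m/2}\langle v,E_m(p)\rangle\psi_m,\qquad|\psi_m|\lesssim1 .$$

*Functions with different $m$ are orthogonal in $L_2$, and $\|f_{m,v}\|_2^2=c_0e^{-\lambda m}\langle v,G_mv\rangle$ for a constant $c_0>0$.*

*Proof.* Choose a continuous $g\neq0$ on $[0,1]$ with $\int_0^1g(t)e^{-2\nu_1t}dt=0$. Choose a continuous $h$ with $\mathbb E(\int_0^1hu)^2>0$. Put

$$\psi_m=\int_0^1g(t)p_1(m+t)\,dt\int_0^1h(t)u(m+1+t)\,dt .$$

For $s\in[m+1,m+2)$ let

$$(W_mv)(s)=e^{\lambda(s-m)/2}h(s-m-1)\,e_0\otimes e_0\otimes v\otimes g,$$

and let $(W_mv)(s)=0$ otherwise. Here $e_0$ selects the constant coordinate of $\bar p$, and $g\in\mathcal F_{s-m}$ is viewed as a first order kernel in the coordinate $p_1$. Rescaling $h$ makes all $W_m$ isometries. Their supports are disjoint, and (4) gives the formula for $f_{m,v}$.

Since $\mathbb E[p_1(m+t)\mid p|_{[0,m]}]=e^{-2\nu_1t}p_1(m)$, we have $\mathbb E[\psi_m\mid u,p|_{[0,m]}]=0$. For $m'<m$, the function $f_{m',v'}$ depends only on $u$ and $p|_{[0,m]}$. This proves orthogonality.

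By the Markov property, stationarity and the symmetry $p_1\mapsto-p_1$, the conditional moment $\mathbb E[\psi_m^2\mid p|_{[0,m]}]$ is a constant $c_0$. It is positive because $e^{-2\nu_1|t|}$ is a strictly positive definite covariance. ∎

**Lemma 4.7.** *Let $\lambda>\lambda_c$.*

*(a) For small $\varepsilon$ and $T\ge K\ln(1/\varepsilon)$, with a suitable constant $K$, we have $n(\Gamma_T,\varepsilon)\gtrsim\varepsilon^{-q}$.*

*(b) We have $n(\Gamma_T,\varepsilon)\lesssim((1+T)/\varepsilon)^q$. If $\lambda>n_p$, then $n(\Gamma_T,\varepsilon)\lesssim\varepsilon^{-q}$.*

*(c) For integers $0\le S\le T$ and $\|w\|\le1$, we have $\|\langle w,\varphi_T-\varphi_S\rangle\|_2^2\lesssim e^{-(\lambda-\lambda_c)S}$.*

*Proof.* By Lemma 4.6, a compression of $\Gamma_T$ is unitarily equivalent to $c_0\bigoplus_{m\le T-2}e^{-\lambda m}G_m$. Lemma 4.4 gives (a).

For (b) and (c) we may round $T$ up to an integer, since $\varphi_T$ is a projection of $\varphi_{\lceil T\rceil}$. The restriction of $\varphi_T$ to $[m,m+1)$ is

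$$\varphi^{(m)}=e^{-\lambda m/2}\,\bar p(0)\otimes E_m(p)\otimes\chi_m,$$

where $\chi_m$ is $\chi$ evaluated on the signals shifted by $m$.

The joint law of $p(0)$, $p|_{[0,m]}$ and $(u,p)|_{[m,m+1]}$ is the product of their laws conditioned on two matchings of endpoints. These matchings have probability $4^{-n_p}$. Since $\mathbb E\bar p(0)\bar p(0)^T=I$, it follows that

$$\mathbb E[\varphi^{(m)}\varphi^{(m)*}]\preceq4^{n_p}e^{-\lambda m}\,I\otimes G_m\otimes L.\tag{6}$$

The right side has norm $\lesssim e^{-(\lambda-\lambda_c)m}$, so the triangle inequality gives (c).

Let $J_m$ be the integral operator of the inner product kernel of $\varphi^{(m)}$. Then $\Gamma_T$ and $\sum_{m<T}J_m$ have the same nonzero eigenvalues. Apply Lemma 4.4 in (6), once for each eigenvalue of $L$. With Lemma 4.5 this gives

$$\sum_mn(J_m,\varepsilon)\lesssim\varepsilon^{-q}\operatorname{tr}L^q\lesssim\varepsilon^{-q}.$$

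Split each $J_m$ into its spectral parts on $[\varepsilon,\infty)$ and $[0,\varepsilon)$. The first parts have total rank $\lesssim\varepsilon^{-q}$. The sum of the second parts has norm less than $T\varepsilon$. Hence $n(\Gamma_T,T\varepsilon)\lesssim\varepsilon^{-q}$.

If $\lambda>n_p$, then $q<1$. The sum of the second parts then has trace $\lesssim\int_0^\varepsilon t^{-q}dt\lesssim\varepsilon^{1-q}$, so it has $\lesssim\varepsilon^{-q}$ eigenvalues of size at least $\varepsilon$. This proves (b). ∎

*Proof of Theorem 4.2.*

**Lower bounds.** By Assumption 3.3, the Hellinger distance between the laws of $\xi$ and $\xi+t$ is $\lesssim|t|$. Total variation is bounded by Hellinger distance. Both total variation and squared Hellinger distance are subadditive over products. Therefore the laws of the samples under two regression functions satisfy

$$\mathrm{TV}(f,f')\lesssim\min\big\{\sqrt N\|f-f'\|_2,\ N\|f-f'\|_1\big\}.\tag{7}$$

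We use Assouad's lemma [10] in the following form. Let $f_1,\dots,f_D$ be orthonormal, and let $f_\sigma=\delta\sum_j\sigma_jf_j$ for $\sigma\in\{\pm1\}^D$. If sign vectors differing in one coordinate give $\mathrm{TV}\le1/2$, then every estimator has risk at least $D\delta^2/4$ for some $\sigma$.

It suffices to represent each $f_\sigma$ by a vector in the unit ball of $\mathcal H$. Indeed, Lemma 3.4 replaces these finitely many vectors by systems in $\mathfrak L_\lambda$, with arbitrarily small changes in all $L_2$ distances and total variations.

Let $\lambda>\lambda_c$ and $\varepsilon=N^{-\alpha}$. Lemma 4.7(a) provides $D\asymp N^{1-\alpha}$ orthonormal eigenvectors $v_j$ of $\Gamma_T$ with eigenvalues $\mu_j\ge\varepsilon$. Take $f_j=\langle v_j,\varphi_T\rangle/\sqrt{\mu_j}$ and $\delta^2=c/N$. For small $c$, the vector representing $f_\sigma$ has squared norm at most $D\delta^2/\varepsilon\le1$, and (7) gives $\mathrm{TV}\le1/2$. Hence $\mathcal R_\lambda\gtrsim N^{-\alpha}$.

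For the other lower bound let $\lambda\ge\lambda_c$, and let $v$ be a top unit eigenvector of $G_m$. The kernel (3) is positive, so we may choose $v$ with $\langle v,E_m\rangle\ge0$ almost surely. For an independent copy $p'$ of $p$,

$$\|\langle v,E_m\rangle\|_1^2\le\|\mathbb EE_m\|^2=\mathbb E\exp\int_0^mp\cdot p'\,dt\le e^{\lambda_0m}.$$

The last step is the Feynman–Kac formula. The process $p_ip_i'$ switches at rate $2\nu_i$, and the matrix

$$\begin{pmatrix}1-2\nu_i&2\nu_i\\2\nu_i&-1-2\nu_i\end{pmatrix}$$

is symmetric with top eigenvalue $\sqrt{1+4\nu_i^2}-2\nu_i$. Lemmas 4.4 and 4.6 now give

$$\|f_{m,v}\|_1\lesssim e^{-(\lambda-\lambda_0)m/2},\qquad\|f_{m,v}\|_2^2\asymp e^{-(\lambda-\lambda_c)m}.$$

Take $m=\lceil2\ln(K_1N)/(\lambda-\lambda_0)\rceil$ with $K_1$ large. By (7), $\mathrm{TV}(f_{m,v},-f_{m,v})\le1/2$. The case $D=1$ of Assouad's lemma gives $\mathcal R_\lambda\gtrsim N^{-\theta'}$ for $\lambda>\lambda_c$, and $\mathcal R_{\lambda_c}\gtrsim1$. Part 3 follows because $\mathfrak L_{\lambda_c}\subseteq\mathfrak L_\lambda$ for $\lambda\le\lambda_c$.

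**Upper bounds.** Choose $\varepsilon$ and a truncation lag $S$ as follows.

- In part 1, take $\varepsilon=N^{-\alpha}$ and $S=T$.
- In part 2, take $\varepsilon=N^{-\min(\alpha,\theta)}\ln^3N$ and $S=\min\{T,\lceil\ln(1/\varepsilon)/(\lambda-\lambda_c)\rceil\}$.

Let $(v_j,\mu_j)_{j\le D}$ be the eigenpairs of $\Gamma_S$ with $\mu_j\ge\varepsilon$. In both cases Lemma 4.7(b) gives $D\lesssim N^{1-\alpha}$.

The random vector $\phi=(\langle v_j,\varphi_S\rangle/\sqrt{\mu_j})_{j\le D}$ satisfies $\mathbb E\phi\phi^T=I$ and $|\phi|^2\le M:=\sup\|\varphi_S\|^2/\varepsilon$. By (5), $M\lesssim N^\alpha$ in part 1 and $M\lesssim S\varepsilon^{-1/\theta}$ in part 2, where $\theta\le1$. In both cases $M\lesssim N/\ln^2N$.

Write $f_\Sigma=a^T\phi+r$ with $\mathbb E[r\phi]=0$. Discarding the lags above $S$ and the eigenvalues below $\varepsilon$ shows, by Lemma 4.7(c), that $\|r\|_2^2\lesssim\varepsilon$. The same lemma with $S=0$ gives $\|f_\Sigma\|_2\lesssim1$.

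Let $\hat f=\hat a^T\phi$ be the least squares fit if $N^{-1}\sum_l\phi_l\phi_l^T\succeq I/2$, where $l$ indexes the samples. Let $\hat f=0$ otherwise. By the matrix Chernoff inequality [17], the second case has probability at most $De^{-N/(8M)}$. In the first case,

$$|\hat a-a|\le2\Big|\frac1N\sum_l\phi_l(r_l+\xi_l)\Big|.$$

The summands are independent and centered. Therefore

$$\mathbb E\|\hat f-f_\Sigma\|_2^2\le\|r\|_2^2+\frac4N\big(M\|r\|_2^2+D\,\mathbb E\xi^2\big)+\|f_\Sigma\|_2^2\,De^{-N/(8M)}\lesssim\varepsilon .\qquad∎$$

The estimator uses the law of $(u,p)$. It can be made to return a system in $\mathfrak L_\lambda$: project $\hat f$ onto the $L_2$ closure of the class, which is convex by Lemma 3.4, and then approximate.

## 5 Connection to uniform PAC bounds and neural ODEs

The result of [1] controls the gap between the true risk $\mathcal L$ and the empirical risk $\mathcal L_N$ of all systems at once. For $\lambda>n_p$ its proof applies to our inputs, because (5) is bounded in $T$. For the remaining values of $\lambda$, no such bound exists.

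**Theorem 5.1.** *Let $0<\lambda\le n_p$ and let Assumptions 3.1 and 3.2 hold. Take all labels to be zero and use the loss $\min\{1,|y-y'|\}$. There is $c>0$ such that, for every $N$, almost surely*

$$\liminf_{T\to\infty}\ \sup_{\Sigma\in\mathfrak L_\lambda}\big(\mathcal L(\Sigma)-\mathcal L_N(\Sigma)\big)\ge c.$$

The proof is in Appendix F. For $\lambda_c<\lambda\le n_p$, the class is therefore learnable at a polynomial rate, uniformly in $T$, although uniform convergence fails.

Stationary inputs have energy growing with $T$, but this is inessential. Multiplying the input at lag $s$ by $e^{-\eta s}$ bounds its energy by $1/(2\eta)$, and it replaces $\lambda$ by $\lambda+2\eta$ in $\varphi_T$. By Lemma 3.4, both theorems then hold with that replacement. This has two consequences for inputs of bounded energy.

- Taking $\eta=(n_p-\lambda)/2$ shows that the theorem of [1] cannot be extended to any $0<\lambda<n_p$.
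- Taking $\lambda=n_p$, bounded noise and small $\eta$ shows that, under the assumptions of [1], no learner can guarantee an excess risk exponent above $1/2$.

For $u\equiv1$, the systems (1) are bilinear neural ODEs driven by $p$, and the theorems apply at unbounded width. In the embedding of ReLU networks in [1], the scheduling is also binary, but it depends on the state. That case is not covered by Assumption 3.1.

## 6 Discussion

Under telegraph scheduling, the weighted $H_2$ class has two thresholds: $n_p$ for uniform convergence and $\lambda_c$ for learning. The minimax risk is determined up to constants for $\lambda>n_p$, and up to logarithms for $\lambda\ge(n_p+\lambda_c)/2$. Closer to $\lambda_c$ we have shown that the exponent vanishes linearly, but we have not found its exact value. It also remains open whether explicit formulas exist for dependent scheduling variables.

## References

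[1] D. Rácz, M. Petreczky, B. Daróczy. PAC bounds of continuous Linear Parameter-Varying systems related to neural ODEs. arXiv, 2023.

[2] D. Rácz, M. Gonzalez, M. Petreczky, A. Benczúr, B. Daróczy. A finite-sample generalization bound for stable LPV systems. arXiv:2405.10054.

[3] R. de Figueiredo, T. Dwyer. A best approximation framework and implementation for simulation of large-scale nonlinear systems. *IEEE Trans. Circuits Syst.* 27, 1980.

[4] L. Gonon, L. Grigoryeva, J.-P. Ortega. Reservoir kernels and Volterra series. arXiv, 2022.

[5] M. Petreczky, J. Leth, E. Lukács, B. Daróczy. From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767.

[6] T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.

[7] Y. Sattar et al. Identification and adaptive control of Markov jump systems: sample complexity and regret bounds. arXiv:2111.07018.

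[8] A. Xodarev. The statistical complexity of selective state-space models. arXiv:2612.11727.

[9] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[10] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[11] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

[12] L. Onsager. Crystal statistics I. *Phys. Rev.* 65, 1944.

[13] B. Kaufman. Crystal statistics II. *Phys. Rev.* 76, 1949.

[14] T. Schultz, D. Mattis, E. Lieb. Two-dimensional Ising model as a soluble problem of many fermions. *Rev. Mod. Phys.* 36, 1964.

[15] M. Suzuki. Transfer-matrix method and Monte Carlo simulation in quantum spin systems. *Phys. Rev. B* 31, 1985.

[16] P. Pfeuty. The one-dimensional Ising model with a transverse field. *Ann. Phys.* 57, 1970.

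[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[18] A. Bikelis. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6, 1966.

## A Proof of Lemma 3.4

The vectors $w_\Sigma\in\mathcal H$ of systems satisfying (2) form a linear space. Scaling $B$ does not affect (2). If two systems satisfy (2) with $Q$ and $Q'$, their parallel connection satisfies it with $2\operatorname{diag}(Q,Q')$. It remains to show that this space is dense.

Fix $a,b$, a word $I$ of length $k$, and $\beta_0,\dots,\beta_k>\lambda/2$. On $\mathbb R^{k+1}$ take

$$A_0=-\operatorname{diag}(\beta_j),\qquad A_i=\sum_{j:\,i_j=i}e_{j-1}e_j^T,\qquad C_a=e_0^T,\qquad B_b=e_k,$$

with all other input and output matrices zero. A diagonal $Q$ satisfies (2) if $(2\beta_0-\lambda)Q_{00}>1$ and $(2\beta_j-\lambda)Q_{jj}>Q_{j-1,j-1}$ for $j\ge1$.

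The only nonzero kernel is $w_{a,b,I}=\exp(-\sum_j(\beta_j-\lambda/2)t_j)$, where $t_0,\dots,t_k$ are the gaps between $0,\tau_1,\dots,\tau_k,s$. By uniqueness of the Laplace transform, these functions span a dense subspace of $L_2(\mathbb R_+^{k+1})$. ∎

## B Proof of Lemma 4.1

It suffices to treat one coordinate, so we drop the index. We have $z(x)\asymp(1+x^2)^{-1}$ and $z\le1$. Hence $\Lambda$ is continuous and strictly decreasing on $(1/2,\infty)$, with limits $\infty$ and $\lambda_c$.

Put $\omega(k)=|1-\nu e^{ik}|$. Then $x^2+\omega(k)^2=(\nu/z)|1-ze^{ik}|^2$. Since $\ln|1-ze^{ik}|$ has mean zero in $k$,

$$2\ln(1+z)=\frac1\pi\int_0^\pi\ln\frac{x^2+(1+\nu)^2}{x^2+\omega(k)^2}\,dk .$$

Integrate in $x$, using $\int_{\mathbb R}\ln\frac{x^2+a^2}{x^2+b^2}dx=2\pi(a-b)$ for $a,b\ge0$. This gives $\Lambda(1)=1$, and so $\lambda_c<1$.

Clearly $\lambda_0>0$. Parseval's identity for the power series of $\sqrt{1-t}$ shows that the mean of $\omega$ is at least $1+\nu^2/4$ if $\nu\le1$, and at least $\nu+1/(4\nu)$ if $\nu\ge1$. Thus $\lambda_c>\lambda_0$ follows in the two cases from

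$$(1+\nu/2)^4-1-4\nu^2=\tfrac\nu2(1-\nu)(4-\nu)+\tfrac{\nu^4}{16}>0,\qquad\big(2\nu+\tfrac1{4\nu}\big)^2>1+4\nu^2 .$$

For $\nu=1$, the mean of $\omega$ is $4/\pi$. The substitution $x=t^{-1}-t$ gives $z=t^2$, and

$$\int_{\mathbb R}\ln(1+z^q)\,dx=2\int_0^1\ln(1+t^{2q})(1+t^{-2})\,dt=2\int_0^\infty\frac{\ln(1+t^{2q})}{t^2}dt-4q=\frac{2\pi}{\sin(\pi/(2q))}-4q.\quad∎$$

## C Proof of Lemma 4.3

We use the following published result [13, 14].

**Theorem (Kaufman).** *Let $a,b>0$. For $\sigma,\sigma'\in\{\pm1\}^{\mathbb Z/M\mathbb Z}$ put*

$$V(\sigma,\sigma')=\exp\sum_l\Big(\tfrac b2\sigma_l\sigma_{l+1}+a\sigma_l\sigma_l'+\tfrac b2\sigma'_l\sigma'_{l+1}\Big).$$

*Define $\zeta(k)\in(0,1]$ by*

$$\zeta+\zeta^{-1}=2\,\frac{\cosh2a\cosh2b-\sinh2b\cos k}{\sinh2a}.$$

*On functions that are even under $\sigma\mapsto-\sigma$, the eigenvalues of $V$ are a common positive constant times $\prod_{k\in F}\zeta(k)$. Here $F$ ranges over the subsets of even size of the $M$ angles $2\pi(l+\frac12)/M$. On odd functions the same holds with another constant and the angles $2\pi l/M$. In that case $|F|$ is odd if $\sinh2a\sinh2b<1$, and even otherwise.*

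Let $h=s/M$ and $\nu=\nu_1$. Conditionally on $p(0)=p(s)$, the vector $\sigma=(p(lh))_{0\le l<M}$ has law

$$\mu(\sigma)\propto\prod_l(1+e^{-2\nu h}\sigma_l\sigma_{l+1})\propto\exp\Big(b\sum_l\sigma_l\sigma_{l+1}\Big),\qquad\tanh b=e^{-2\nu h}.$$

The kernels $\exp(h\sum_lp(lh)p'(lh))$ converge boundedly and almost surely to (3). Their integral operators therefore converge in Hilbert–Schmidt norm, and the ordered eigenvalues converge too.

The nonzero eigenvalues at mesh $h$ are those of the matrix $\sqrt{\mu(\sigma)}\,e^{h\sigma\cdot\sigma'}\sqrt{\mu(\sigma')}$. This is a multiple of $V$ with $a=h$. Its traces on even and odd functions are

$$\tfrac12\sum_\sigma\mu(\sigma)\big(e^{h\sigma\cdot\sigma}\pm e^{-h\sigma\cdot\sigma}\big)=\tfrac12(e^s\pm e^{-s}),$$

and they fix the two constants in Kaufman's theorem. Since $\sinh2b=1/\sinh2\nu h$, the condition $\sinh2a\sinh2b<1$ is equivalent to $\nu>1$.

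Write the angles as $k=2hx\in(-\pi,\pi]$, so that $x$ lies in one of the two lattices of the lemma. Then

$$\zeta+\zeta^{-1}=2\,\frac{\cosh2h\cosh2\nu h-\cos2hx}{\sinh2h\,\sinh2\nu h}\longrightarrow\frac{1+\nu^2+x^2}\nu\qquad(h\to0).$$

The same formula gives $\zeta(2hx)\lesssim(1+x^2)^{-1}$, uniformly for $h\le1$ and $|2hx|\le\pi$. Set $\zeta=0$ outside $(-\pi,\pi]$. By dominated convergence, the families $(\prod_{x\in F}\zeta(2hx))_{F\in\mathcal A_\pm}$ converge in $\ell_1$ to $(z(F))_{F\in\mathcal A_\pm}$. This identifies the limiting eigenvalues. ∎

## D Proof of Lemma 4.4

**Reduction to the periodic case.** Since $\mathbb P(p(0)=p(m))\ge2^{-n_p}$, we have $G_m^\circ\preceq2^{n_p}G_m$. Conversely,

$$\mathbb P\big(p(m+1)=p(0)\,\big|\,p|_{[0,m]}\big)\ge c:=\prod_i\tfrac12(1-e^{-2\nu_i}).$$

So the compression of $G^\circ_{m+1}$ to $\mathcal F_m$ dominates $cG_m$. It is therefore enough to prove the lemma for $G_m^\circ$ with $m\ge1$. Its eigenvalues are products, over the coordinates, of those in Lemma 4.3.

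**Reduction to a product measure.** Fix one of the $2^{n_p}$ choices $\rho\in\{0,\frac12\}^{n_p}$. Call $(i,x)$ a mode if $x\in\frac\pi m(\mathbb Z+\rho_i)$. For a finite set $F$ of modes put $z(F)=\prod_{(i,x)\in F}z_i(x)$. For fixed $r>1/2$,

$$Z_m(r):=\sum_Fz(F)^r=\prod_{(i,x)}\big(1+z_i(x)^r\big)\asymp e^{mr(\Lambda(r)-\lambda_c)}.\tag{8}$$

Indeed, $\ln(1+z_i^r)$ is bounded and decreasing in $|x|$. Its lattice sum thus differs from $m/\pi$ times its integral by $O(1)$.

Each coordinate has a mode with $|x|\le\pi/2$. Adding or removing that mode changes the parity and changes $z(F)$ by a bounded factor. The parity restrictions therefore affect sums, maxima, counts and counting thresholds only by constant factors.

By (8) with $r=1$, the eigenvalue of $G_m^\circ$ indexed by $F$ is $\asymp e^{\lambda_cm}z(F)$. This proves the norm estimate. By (8) with $r=q$, the corresponding eigenvalue of $e^{-\lambda m}G_m^\circ$ is $\asymp P_m(F)^{1/q}$, where

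$$P_m(F)=z(F)^q/Z_m(q).$$

It remains to show that $\sum_m\#\{F:P_m(F)\ge e^{-y}\}$ is $\lesssim e^y$ for all real $y$, and is $\gtrsim e^y$ for large $y$ using only $m\lesssim y$.

**Counting.** Under $P_m$, modes belong to $F$ independently, with probabilities $z_i^q/(1+z_i^q)$. Hence $Y_m=-\ln P_m(F)$ is a sum of independent variables, one for each mode.

The mean of a summand is the binary entropy of its probability, which is bounded, integrable and decreasing in $|x|$. Thus $\mathbb EY_m=Hm+O(1)$ for some $H>0$. The variance and the third absolute central moment of a summand are continuous in $x$ and are $O(|x|^{-2q}\ln^3|x|)$ at infinity. The variance is positive for $x\ne0$. Since $2q>1$, we get $s_m^2:=\operatorname{Var}Y_m\asymp m$, and the third moments have sum $\gamma_m\lesssim m$.

The nonuniform Berry–Esseen inequality [18] states that

$$\big|\mathbb P(Y_m-\mathbb EY_m\le ts_m)-\Phi(t)\big|\lesssim\frac{\gamma_m}{s_m^3(1+|t|)^3},\tag{9}$$

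where $\Phi$ is the standard normal distribution function. It extends from finite sums to our convergent series by taking limits. Consequently,

$$\mathbb P(y-1<Y_m\le y)\lesssim m^{-1/2}\big(1+|y-Hm|/\sqrt m\big)^{-3}.$$

The sum over $m$ is bounded uniformly in $y$. Terms with $|y-Hm|\ge Hm/2$ are $O(m^{-2})$. The other terms have $m\asymp y$ and sum to $O(1)$.

The number of pairs $(m,F)$ with $-\ln P_m(F)\in(y-1,y]$ is therefore $\lesssim e^y$. Summing over $y,y-1,\dots$ gives the upper bound.

For the lower bound, fix a window length $W$. For large $y$ and $|Hm-y|\le\sqrt y$, (9) gives

$$\mathbb P(y-W<Y_m\le y)\ge(c_1W-c_2)/\sqrt y,$$

with $c_1,c_2>0$ independent of $W$. Take $W=2c_2/c_1$. There are $\asymp\sqrt y$ such values of $m$, so these probabilities have sum $\gtrsim1$. Every contributing atom has mass between $e^{-y}$ and $e^{W-y}$. Hence there are $\gtrsim e^y$ of them. ∎

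## E Proof of Lemma 4.5

We may assume $r\le1$. The vector $\chi$ is the image of $(u\bar p)|_{[0,1]}\otimes E_1(p)$ under a fixed contraction: at time $t$, project onto $\mathcal F_t$ and multiply by $e^{-\lambda t/2}$. It suffices to treat this tensor product.

Use the orthonormal cosine basis of $L_2[0,1]$, indexed by $l\ge0$, and let $\hat p_{il}$ be the coefficients of $p_i$. By (3), we may replace $E_1(p)$ by the vector with coordinates $\prod_{i,l}\hat p_{il}^{\,k_{il}}/\sqrt{k_{il}!}$, indexed by finitely supported families of nonnegative integers $k_{il}$.

Let $J$ be the total number of jumps of $p$ on $[0,1]$, which is a Poisson variable. On $\{J=j\}$, integration by parts gives

$$|\hat p_{il}|\le b_l:=\min\Big\{1,\frac{1+j}{1+l}\Big\}.$$

By Assumption 3.2, it also shows that the $l$-th coefficient of $u\bar p$ has second moment $\lesssim(1+j)^2/(1+l)^2$, conditionally on $p$.

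For a positive operator $G$ and $r\le1$, concavity gives $\operatorname{tr}G^r\le\sum_aG_{aa}^r$ in any orthonormal basis. Using also the subadditivity of $t\mapsto t^r$, we obtain

$$\operatorname{tr}L^r\lesssim\sum_j\mathbb P(J=j)^r\Big(\sum_l\frac{(1+j)^{2r}}{(1+l)^{2r}}\Big)\prod_l\Big(\sum_{k\ge0}\frac{b_l^{2rk}}{(k!)^r}\Big)^{n_p}.$$

The last inner sum is $1+O(b_l^{2r})$, and $\sum_lb_l^{2r}\lesssim1+j$ because $2r>1$. The $j$-th term is therefore at most $e^{O(1+j)}/(j!)^r$, and the series converges. ∎

## F Proof of Theorem 5.1

Use Lemma 4.6 with $m=0$ to choose $w_0$ of norm $1/2$ such that $f_0=\langle w_0,\varphi_T\rangle$ is nonzero and independent of $T\ge2$. Put $c=\mathbb E\min\{1,|f_0|\}>0$.

Write $X=(u,p)$ for signals defined at all lags, and let $k_T(X,X')=\langle\varphi_T(X),\varphi_T(X')\rangle$. For independent $X$ and $X'$, the ergodic theorem gives $s^{-1}\int_0^sp\cdot p'\,dt\to0$. Since $\lambda>0$, (3) and (4) imply

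$$\sup_T|k_T(X,X')|<\infty\quad\text{almost surely}.\tag{10}$$

Samples whose input vanishes almost everywhere give zero output for every system, so we may ignore them. By Poincaré recurrence, every remaining sample $X_j$ almost surely has $\int_0^\infty u_j^2=\infty$. As $\lambda\le n_p$, (5) gives $k_T(X_j,X_j)\to\infty$. Together with (10), this shows that the smallest eigenvalue of the Gram matrix $\mathbf K_T=(k_T(X_j,X_l))_{j,l}$ tends to infinity.

Let $\mathbf f=(f_0(X_j))_j$ and $a=\mathbf K_T^{-1}\mathbf f$, and put

$$w_T=w_0-\sum_ja_j\varphi_T(X_j).$$

The output of $w_T$ is zero on every sample. Also $\|w_T-w_0\|^2=\mathbf f^T\mathbf K_T^{-1}\mathbf f\to0$, so $\|w_T\|\le1$ for large $T$.

Since $a\to0$, (10) and Fubini's theorem give $\langle w_T,\varphi_T(X)\rangle\to f_0(X)$ for almost every new $X$. By dominated convergence, the true risk of $w_T$ tends to $c$, while its empirical risk is zero. Lemma 3.4 provides systems in $\mathfrak L_\lambda$ whose true and empirical risks are arbitrarily close to these. ∎
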